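# EXACT AND EFFICIENT TESTS FOR INTERACTIONS WITH ARBITRARY MAIN EFFECTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study global and multiple testing for interactions between $p$ covariates and an environmental variable. The null hypothesis is that the response of every unit is additive in the two inputs being tested, with main effects and noise unrestricted. We construct procedures that control the type I error and the false discovery rate for every sample size and dimension, without sparsity, smoothness or moment assumptions. Validity requires only that the relevant conditional law of the inputs be known and dominated by a product law, or that the two inputs be independent within known strata. In particular, the global test is valid under simple randomization of a treatment, whatever the law of the covariates. For independent Gaussian covariates, Gaussian noise and weak sparse interactions, the procedures attain the minimax boundary, including its constant. This holds for a binary environment and, adaptively over Sobolev classes of smoothness above $1/4$, for a continuous one. In the $2\times2$ design we determine the local power envelope of all exact tests for every positive noise density with finite Fisher information. We also characterize the regression functions against which a convex hypothesis on unit responses can be tested exactly.

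**Key words and phrases:** E-values, false discovery rate, finite-sample inference, gene-environment interaction, minimax optimality, two-sample tests.

## 1. Introduction

Whether an exposure or a treatment changes the effect of a genetic marker is a basic question in genomics and personalized medicine. For an environmental variable $Z\in\{1,2\}$, Xia, Cai and Cai (2018) studied it through the model

$$Y=\mu_Z+X^\top\beta_Z+\varepsilon_Z,\qquad X\in\mathbb R^p. \tag{1.1}$$

They gave a global test of $\beta_1=\beta_2$ and a procedure for the hypotheses $\beta_{j,1}=\beta_{j,2}$ with asymptotic control of the false discovery rate (FDR). Their theory assumes sub-Gaussian data and $\log p=o(n^{1/5})$. It also assumes estimation rates that call for very sparse regressions and inverse regressions. They left the case of a continuous environment open.

These assumptions largely concern the main effects and the noise, which are nuisance quantities. Complex traits can have dense, nonlinear main effects and heavy-tailed errors, and one would like the error guarantee to hold regardless.

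Zhu and Bradic (2016), Gao and Wang (2022), and Cho, Kley and Li (2024) allow dense linear main effects. Vansteelandt et al. (2008) develop semiparametric inference for interactions, and Duan et al. (2022) treat FDR control after screening. These methods rely on large-sample approximations or on restrictions on the response.

Exact methods are scarce. Ordinary permutation tests are generally invalid for interactions (Bůžková, Lumley and Rice (2011)). Synchronized permutations (Pesarin (2001)) need a replicated layout with exchangeable errors. Maximizing a randomization $p$-value (Ding, Feller and Miratrix (2016)) needs a parametric form for the effect of the randomized input. Model-X methods (Candès et al. (2018)) test conditional independence, which is false as soon as a covariate has a main effect. Knockoffs have been adapted to interactions by Sechidis, Kormaksson and Ohlssen (2021) and Chen et al. (2024). We know of no finite-sample guarantee that covers unrestricted main effects and an unbounded response.

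In this paper we give such a guarantee. Let

$$Y=F(X,Z,U), \tag{1.2}$$

where $F$ is an unknown measurable function and the unobserved $U$ is independent of $(X,Z)$. The environment $Z$ can be of any type. The global hypothesis is

$$H_0:\ F(x,z,u)=f(x,u)+g(z,u)\ \text{ for some } f,g, \tag{1.3}$$

and the coordinatewise hypotheses are

$$H_{0,j}:\ F(x,z,u)=f(x,u)+g(x_{-j},z,u)\ \text{ for some } f,g,\qquad j=1,\dots,p. \tag{1.4}$$

In model (1.1), they are implied by $\beta_1=\beta_2$ and by $\beta_{j,1}=\beta_{j,2}$, respectively. They also allow epistasis, random effects, and errors without a mean. There are two obstacles.

(a) The hypotheses are not sharp. An observed response says nothing about the response of the same unit at other inputs, so a null distribution cannot be obtained by resampling.

(b) The usual interaction score is a sample mean of unbounded variables, and means cannot be tested without tail assumptions (Bahadur and Savage (1956)). Ranking or truncating the response does not help, because nonlinear transformations create interactions.

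Additivity forces four signed responses of a unit to sum to zero. We show that an asymmetric truncation turns this identity into an inequality for bounded variables, although only one of the four responses is observed. This yields exact tests, meaning tests of size at most $\alpha$ for every $n$. When the score has a finite variance, the truncation is asymptotically inactive and costs no power. For example, standardized scores just above $(2\log p)^{1/2}$ are detected, with $\log p$ as large as $o(n)$.

The price is an assumption on the design, stated in Section 2.1. Unlike Xia, Cai and Cai (2018), we do not cover covariate laws that are both unknown and different between the groups.

Section 2 constructs the statistics. Sections 3 and 4 treat the global test and multiple testing. Section 5 handles a continuous environment, and Section 6 determines the limits of exact inference. Proofs are collected in Section 7.

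## 2. Methodology

### 2.1. Notation and definitions

We observe $n\ge3$ independent copies of $(X,Z,Y)$ from (1.2), so group labels are random. All spaces are standard Borel, and $F$ is defined on their product. In asymptotic statements the distribution may change with $n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

A *splitting* divides the inputs $(X,Z)$ into three groups $(A,B,C)$, where $C$ may be empty. Its null hypothesis is

$$F(a,b,c,u)=f(a,c,u)+g(b,c,u). \tag{2.1}$$

Hypothesis (1.3) has $A=X$ and $B=Z$. Hypothesis (1.4) has $A=X_j$, $B=Z$ and $C=X_{-j}$. A function of the form $m_1(a,c)+m_2(b,c)$ is called *additive*.

We assume one of the following conditions.

**(D1)** The law of $(A,B)$ given $C=c$ is known. It has a density $r(a,b)$, which may depend on $c$, with respect to a product $Q_c$ of two probability measures.

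**(D2)** $A$ and $B$ are independent given $C$. Their conditional laws are unknown, but depend on $C$ only through a known function $S(C)$ with finitely many values.

Condition (D1) is a model-X assumption, as used for genotypes by Sesia, Sabatti and Candès (2019). When the conditional law is itself a product, we take $r=1$. For (1.3), Condition (D2) says only that $X$ and $Z$ are independent. For (1.4), it holds when $Z$ is independent of $X$ and $X$ is a finite-state Markov chain with unknown transitions, with $S=(X_{j-1},X_{j+1})$.

Under (D1), put $Q_i=Q_{C_i}$. Under (D2), put $r=1$ and $I_i=\{l\ge i:S(C_l)=S(C_i)\}$, and let $Q_i$ be the product of the empirical laws of $(A_l)_{l\in I_i}$ and $(B_l)_{l\in I_i}$.

### 2.2. Test statistics

Define the asymmetric truncation

$$\psi(t)=\max\{-1/2,\ \min(t,1/6)\}.$$

For a function $h$ and two points $(a,b)$ and $(a',b')$, with the argument $c$ suppressed, let

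$$\Delta h=h(a,b)-h(a',b)-h(a,b')+h(a',b').$$

Let $r_*$ be the smallest value of $r$ at these four points.

For unit $i$, choose any function $h_i$ and any additive function $m_i$. Both may depend on the first $i-1$ observations. Here $h_i$ is a guess at the interaction and $m_i$ is a guess at the main effects. With $R_i=Y_i-m_i(A_i,B_i,C_i)$ and $(a,b)=(A_i,B_i)$, define

$$G_i=1+\frac1{r(A_i,B_i)}\int r_*\,\psi\Big(\frac{\Delta h_i\,R_i}{r_*}\Big)\,dQ_i(a',b'),\qquad M=\prod_{i=1}^nG_i. \tag{2.2}$$

The integrand is zero when $r_*=0$. We always have $1/2\le G_i\le7/6$.

For covariate $j$, fix a function $h^{(j)}$ and an additive function $m^{(j)}$. For a binary environment a natural choice is $h^{(j)}=X_jZ$. Let

$$\mathcal T=\{\pm e^{-g/\log n}:g=0,1,\dots,\lceil3\log^2n\rceil\}.$$

The statistic $M_j$ is the average over $t\in\mathcal T$ of the products (2.2) with $h_i=t\,h^{(j)}$ and $m_i=m^{(j)}$. The function $m^{(j)}$ may be fitted on a pilot subsample that is then left out of the product.

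### 2.3. Discussion

Both the form of the null hypothesis and the design assumption matter. When means exist, (2.1) implies that $\mathbb E(Y\mid X,Z)$ is additive. That weaker hypothesis cannot be tested without tail assumptions, since a rare and very large response can cancel any interaction in the mean. Also, (1.4) contains the hypothesis that $Y$ and $X_j$ are independent given $(X_{-j},Z)$. For continuous variables and an unrestricted design it therefore has no nontrivial test (Shah and Peters (2020)).

Several ingredients come from earlier work.

- Products of predictable bets are used for bounded means by Waudby-Smith and Ramdas (2024), for independence by Podkopaev et al. (2023), and for model-X conditional independence by Shaer, Maman and Romano (2023) and Grünwald, Henzi and Lardy (2024).
- Piecewise linear functions of the shape of $\psi$ appear in the dual bounds for sums of dependent risks of Embrechts and Puccetti (2006).
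- Truncating at a level that preserves Gaussian constants is in the spirit of Catoni (2012), whose guarantees require moment information.

The step taken here is to combine the asymmetric truncation with the four-point identity. This removes all moment conditions from the null hypothesis.

## 3. Global Test

Compute $M_1,\dots,M_p$ with the splitting $A=X$, $B=Z$, and reject $H_0$ when $\Psi_\alpha=1$, where

$$\Psi_\alpha=I\Big(\frac1p\sum_{j=1}^pM_j\ge\frac1\alpha\Big).$$

### 3.1. Finite-sample validity

**Theorem 1.** *Suppose that a splitting satisfies (2.1) and either (D1) or (D2). Then $\mathbb EM\le1$ for every $n$ and every choice of $h_i$ and $m_i$ in (2.2). In particular, if the splitting $A=X$, $B=Z$ satisfies (D1) or (D2), then $P(\Psi_\alpha=1)\le\alpha$ under $H_0$, for all $n$ and $p$.*

### 3.2. Asymptotic power

The following definitions apply to any splitting. Given $C$, draw $(A',B')$ from $Q_C$ independently of everything else. Under (D2), $Q_C$ means the true conditional law. Write $\mathbb E'$ for expectation over $(A',B')$ and set

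$$D_j=\Delta h^{(j)}\,(Y-m^{(j)}),\qquad \xi_j=\frac{\mathbb E'D_j}{r(A,B)},\qquad \tau_j=\frac{\sqrt n\,\mathbb E\xi_j}{(\mathbb E\xi_j^2)^{1/2}}.$$

Thus $\xi_j$ is the usual untruncated interaction score, and $\tau_j$ is its standardized mean. The next condition is used only for power, and only for the indices to be detected.

**(P)** For a constant $r_0\in(0,1]$, we have $r\ge r_0$ and $\mathbb E\xi_j^2\ge r_0$. Under (D2), each stratum has probability at least $r_0$. The variables $D_j^2$ are uniformly integrable over $n$ and $j$.

**Theorem 2.** *Assume (D1) or (D2), $\log p/\log\log n\to\infty$ and $\log p=o(n)$. Fix $\alpha,\eta\in(0,1)$. If some index $j$ satisfies (P) and $|\tau_j|\ge(1+\eta)(2\log p)^{1/2}$, then $P(\Psi_\alpha=1)\to1$.*

To study optimality, we compare with tests that need only be valid in a Gaussian linear model. Let

$$Y=X^\top\beta+\sum_{j=1}^pX_j\delta_j(Z)+\varepsilon,\qquad \mathbb E\delta_j(Z)=0, \tag{3.1}$$

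where $X\sim N(0,I_p)$, $Z$ and $\varepsilon\sim N(0,1)$ are independent. In this section and the next, $Z$ is uniform on $\{-1,1\}$, so that $\delta_j(z)=\theta_jz$. We consider two classes of main effects.

**(B1)** $\beta$ has at most $s$ nonzero entries, where $s\ge1$ and $s\log p=o(n)$. Put $v=1$.

**(B2)** $|\beta|\le b_0$ for a constant $b_0>0$, and $p/n\to\infty$. Put $v=1+b_0^2$.

Let $\mathcal U(k,\rho)$ consist of the models (3.1) with $\beta$ in the chosen class and exactly $k$ nonzero functions $\delta_j$, each satisfying $\mathbb E\delta_j(Z)^2\ge\rho^2$, and with $\sup_z\sum_j\delta_j(z)^2\le1/\log n$. Put

$$\ell=\log(p/k),\qquad\rho_*^2=2v\ell/n,$$

and consider the regime

$$\ell/\log\log n\to\infty,\qquad k\rho_*^2\log^2n\to0. \tag{3.2}$$

We use $h^{(j)}=X_jZ$ and a pilot sample of size $n_0$. Under (B1), take $n_0=\lceil(ns\log p)^{1/2}\rceil$ and $m^{(j)}=X^\top\hat\beta$, where $\hat\beta$ is the Lasso with penalty a large constant times $(\log p/n_0)^{1/2}$. Under (B2), take $n_0=\lceil\sqrt n\rceil$ and $m^{(j)}=\hat\beta_jX_j$, where $\hat\beta_j$ is the pilot mean of $X_jY$.

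**Theorem 3.** *Let $k=1$, assume (3.2) and either (B1) or (B2), and fix $\alpha,\eta\in(0,1)$.*

*(a) The power of $\Psi_\alpha$, computed under either (D1) or (D2), tends to one uniformly over $\mathcal U(1,(1+\eta)\rho_*)$.*

*(b) Suppose that a test has level $\alpha$ for all models $Y=X^\top\beta+\sigma(Z)\varepsilon$ with $\beta$ in the chosen class and $1\le\sigma^2\le2$. Then its smallest power over $\mathcal U(1,(1-\eta)\rho_*)$ is at most $\alpha+o(1)$.*

Thus a test that is valid under all of (1.3), for any independent $X$ and $Z$, reaches the Gaussian boundary. The corresponding one-sample boundary is studied by Ingster, Tsybakov and Verzelen (2010).

## 4. Multiple Testing with False Discovery Rate Control

### 4.1. Multiple testing procedure

We apply the e-BH rule of Wang and Ramdas (2022).

1. For each $j$, compute $M_j$ with the splitting $A=X_j$, $B=Z$, $C=X_{-j}$.
2. Let $\hat k$ be the largest $k\ge1$ such that at least $k$ of the $M_j$ are at least $p/(\alpha k)$. If there is no such $k$, reject nothing.
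3. Reject the hypotheses in $\mathcal R=\{j:M_j\ge p/(\alpha\hat k)\}$.

Let $\mathcal H_0$ be the set of true nulls. The false discovery proportion is $\mathrm{FDP}=|\mathcal R\cap\mathcal H_0|/\max(|\mathcal R|,1)$, and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$.

### 4.2. Theoretical properties

**Theorem 4.** *Suppose that each of the $p$ splittings satisfies (D1) or (D2).*

*(a) For all $n$ and $p$ and every model (1.2), $\mathrm{FDR}\le\alpha|\mathcal H_0|/p$.*

*(b) Fix $\eta>0$. Let $\mathcal S$ be a set of $k$ indices that satisfy (P) and $|\tau_j|\ge(1+\eta)(2\ell)^{1/2}$, where $\ell=\log(p/k)$. If $\ell/\log\log n\to\infty$, $\ell=o(n)$ and $\log(1/\alpha)=o(\ell)$, then $\mathbb E|\mathcal R\cap\mathcal S|/k\to1$.*

Since $\alpha$ may tend to zero in (b), the FDP can be made to vanish in probability at the same signal strength.

**Remark 1.** In model (1.1), let $X$ be Gaussian with precision matrix $(\omega_{jl})$ and independent of $Z$. Put $\pi_d=P(Z=d)$, $n_d=n\pi_d$ and $\sigma_d^2=\mathrm{Var}(\varepsilon_d)$, and take $h^{(j)}=X_jI(Z=1)$. Then $\mathbb E\xi_j=\pi_1\pi_2(\beta_{j,1}-\beta_{j,2})/\omega_{jj}$. If the residual is replaced by the error in $\mathbb E\xi_j^2$, then $\tau_j$ becomes the familiar standardized difference

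$$(\beta_{j,1}-\beta_{j,2})\big/\{\omega_{jj}(\sigma_1^2/n_1+\sigma_2^2/n_2)\}^{1/2}.$$

A poor fit $m^{(j)}$ changes only the denominator and never affects validity.

**Remark 2.** Theorem 4 and its proof apply to any $p$ splittings. The choice $A=X_j$, $B=(X_{-j},Z)$ tests whether $X_j$ interacts with any other input. This null hypothesis also holds in (1.1) when $\beta_{j,1}=\beta_{j,2}$. Take $Q$ to be the product of the two marginals and $h^{(j)}$ as in Remark 1. Then $\mathbb E\xi_j=\pi_1\pi_2\mathrm{Var}(X_j)(\beta_{j,1}-\beta_{j,2})$. For genotypes whose conditional probabilities are bounded below, $r$ is bounded below, however different the two known covariate laws are.

In model (3.1), define the *power* of a procedure as the expected fraction of the nonzero $\delta_j$ that it selects.

**Theorem 5.** *Assume (3.2) and either (B1) or (B2), and fix $\alpha,\eta\in(0,1)$.*

*(a) Computed under (D1) with the choices of Section 3.2, the procedure has power tending to one uniformly over $\mathcal U(k,(1+\eta)\rho_*)$.*

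*(b) If a procedure for the hypotheses $\delta_j=0$ has FDR at most $\alpha$ over $\mathcal U(k,(1-\eta)\rho_*)$, then its smallest power over this class is at most $\alpha+o(1)$.*

For this boundary in the sequence model, see Abraham, Castillo and Roquain (2024).

## 5. Extension to a Continuous Environmental Variable

Theorems 1 and 4(a) already allow a continuous $Z$. The remaining question is power when the shape of the interaction is unknown.

Let $Z$ be uniform on $[0,1]$ and independent of $X$, and let the law of $X$ be known, with finite means. We use the splitting of Section 3 or that of Section 4. With $\phi_l(z)=\sqrt2\cos(\pi lz)$, define

$$\mathcal W(\nu,L)=\Big\{\sum_{l\ge1}\theta_l\phi_l:\ \sum_{l\ge1}l^{2\nu}\theta_l^2\le L^2\Big\}.$$

Let $\zeta_j=\{X_j-\mathbb E(X_j\mid C)\}(Y-m^{(j)})$, with value $\zeta_{ij}$ for unit $i$. In (2.2) take $m_i=m^{(j)}$ and $h_i=X_jg_i(Z)$, where

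$$g_i=\sum_{l\ge1}\kappa_l\Big\{\sum_{i'<i}\zeta_{i'j}\phi_l(Z_{i'})\Big\}\phi_l,\qquad\kappa_l=t\{1-(l/J)^{2\nu'}\}_+. \tag{5.1}$$

Now let $M_j$ be the average of the resulting products over all triples $(t,J,\nu')$ with

$$0<t\in\mathcal T,\qquad 1/J\in\mathcal T\cap[1/n,1],\qquad \nu'\log n\in\{1,\dots,\lceil\log^2n\rceil\}.$$

The weights in (5.1) are those of Ermakov (1990). Put $c_\nu=8\nu^2/\{(2\nu+1)(4\nu+1)\}$ and

$$\rho_*^2=\min_{J>0}\Big\{L^2J^{-2\nu}+\frac{2v(c_\nu\ell J)^{1/2}}n\Big\}\asymp\Big(\frac{\sqrt\ell}n\Big)^{4\nu/(4\nu+1)}. \tag{5.2}$$

Call $j$ a *signal* if the following hold, uniformly in $j$, for fixed $v>0$ and $\eta\in(0,1)$.

- Almost surely, $\mathbb E(\zeta_j^2\mid Z)\le v+o(1)$ and $\mathbb E\{(X_j-X_j')^4(Y-m^{(j)})^4\mid Z\}\le O(1)$, where the bounds are nonrandom and $X_j'$ is taken from $A'$.
- The function $z\mapsto\mathbb E(\zeta_j\mid Z=z)-\mathbb E\zeta_j$ belongs to $\mathcal W(\nu,L)$ and has $L^2$ norm at least $(1+\eta)\rho_*$.

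**Theorem 6.** *Fix $\nu>1/4$, $L>0$ and $\alpha\in(0,1)$. Suppose that $\ell=\log(p/k)$ satisfies $\ell/\log\log n\to\infty$ and $\ell=n^{o(1)}$.*

*(a) If $\mathcal S$ is a set of $k$ signals, then $\mathbb E|\mathcal R\cap\mathcal S|/k\to1$. With $k=1$, one signal suffices for $P(\Psi_\alpha=1)\to1$.*

*(b) In model (3.1), require in addition that every $\delta_j$ lie in $\mathcal W(\nu,L)$. Then Theorems 3 and 5 hold for the statistics of this section, computed under (D1), with $\rho_*$ given by (5.2) in their statements and in (3.2).*

The statistics use none of $\nu$, $L$ and $k$, so adaptation costs nothing, even in the constant. Their error control needs no smoothness. Boundaries of this type were obtained in Gaussian white noise by Gayraud and Ingster (2012) and Butucea and Stepanova (2017).

## 6. The Limits of Exact Inference

### 6.1. Efficiency at a fixed level

For a single interaction, rejecting when $M\ge1/\alpha$ is conservative. The loss can be removed by an argument in the style of Romano and Wolf (2000).

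Assume (D1), fix $h$ and $m$, and let $0<\alpha\le1/2$. For $T_n>0$ put $t=T_n/\sqrt n$ and $\gamma=T_n^{-1/4}$. Compute $G_i$ with $h_i=th$ and $m_i=m$, and let $V_i=(G_i-1)/t$ and $\hat\sigma^2=n^{-1}\sum_iV_i^2$. Reject if $\gamma<\alpha$ and

$$n^{-1/2}\sum_iV_i>z_{\alpha-\gamma}(\hat\sigma+\gamma)+\gamma. \tag{6.1}$$

**Theorem 7.** *(a) The test (6.1) has level $\alpha$ under (2.1) for all $n$ and $T_n$. If (P) holds and $\tau\to\tau_0\in\mathbb R$, then its power tends to $\Phi(\tau_0-z_\alpha)$ for a suitable sequence $T_n\to\infty$. One may take $T_n=\log n$ if $\mathbb E|D|^{2+c}$ is bounded for some $c>0$.*

*(b) Let $A$ and $B$ be independent and uniform on $\{-1,1\}$, and let $Y=\theta AB/\sqrt n+\varepsilon$ with $\theta>0$. Suppose that $\varepsilon$ is independent of $(A,B)$ and has a positive, absolutely continuous density with finite Fisher information. Let $\sigma^2$ be its variance, with $\sigma=\infty$ if $\mathbb E\varepsilon^2=\infty$. Then the supremum of the power over all level $\alpha$ tests of (2.1) converges to $\Phi(\theta/\sigma-z_\alpha)$.*

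The best exact test therefore has the local power of the classical $t$-test for interaction, for every such noise law with finite variance. With infinite variance, no exact test has nontrivial power at the rate $n^{-1/2}$. The corrections in (6.1) vanish slowly, so part (a) is a statement about efficiency rather than a recommendation for small samples.

### 6.2. Which hypotheses can be tested exactly

Let the input $W$ have a known law $\Pi$. Let $\mathcal V$ be a nonempty convex set of measurable functions that is stable under adding constants. Consider the hypothesis that $Y=F(W,U)$, with $U$ independent of $W$ and $F(\cdot,u)\in\mathcal V$ for all $u$. Write $\overline{\mathcal V}$ for the closure of $\mathcal V$ under convergence in $\Pi$-probability.

**Theorem 8.** *Let $\mu$ be a measurable function.*

*(a) If $\mu\in\overline{\mathcal V}$, then for every $n$, every level $\alpha$ test has power at most $\alpha$ against $Y=\mu(W)+\varepsilon$, whenever $\varepsilon$ is independent of $W$ and has a density.*

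*(b) If $\mu\notin\overline{\mathcal V}$, then for each law with $\mathbb E(|Y|\mid W)<\infty$ and $\mathbb E(Y\mid W)=\mu(W)$ there are level $\alpha$ tests whose type II error at that law decays exponentially in $n$.*

Under a product design, additivity survives limits in probability because it is defined by four-point identities. Under a nonatomic design, a single integral constraint does not survive them. This explains why unit-level interactions escape the impossibility result for means.

## 7. Proofs

### 7.1. Technical lemmas

**Lemma 1.** *If $t_1+t_2+t_3+t_4=0$, then $\sum_l\psi(t_l)\le0$.*

*Proof.* If some $t_l<-1/2$, the sum is at most $-1/2+3/6=0$. Otherwise $\psi(t_l)\le t_l$ for every $l$. ∎

In the next lemma, $\mathbb E_i'$ denotes integration with respect to $Q_i$.

**Lemma 2.** *Suppose that $r\ge r_0$ with $r_0\in(0,1]$. Let $d_i=\Delta h_iR_i$ be $Q_i$-integrable, and put $y_i=\mathbb E_i'd_i/r(A_i,B_i)$. Then*

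$$\log M\ge\sum_iy_i-\frac12\sum_iy_i^2-\frac{55}{r_0^3}\sum_i\mathbb E_i'\min(d_i^2,|d_i|^3). \tag{7.1}$$

*Proof.* Drop the index $i$. Put $w=d/r_*$, $\lambda=r_*/r(A,B)\le1$ and $e=\mathbb E'\min(w^2,|w|^3)$. Then $x=G-1=\mathbb E'\{\lambda\psi(w)\}$ and $y=\mathbb E'(\lambda w)$. Hence

$$|x-y|\le\mathbb E'\{|w|I(|w|>1/6)\}\le36e,\qquad|x|^3\le\mathbb E'|\psi(w)|^3\le e.$$

Since $|x|\le1/2$, we have $x^2\le y^2+2|x||x-y|\le y^2+36e$ and $\log(1+x)\ge x-x^2/2-|x|^3$. Thus $\log G\ge y-y^2/2-55e$. Finally, $|w|\le|d|/r_0$. ∎

**Lemma 3.** *Assume (D1) or (D2), $\ell/\log\log n\to\infty$ and $\ell=o(n)$. For the statistic of Section 2.2, $P\{\log M_j\ge(1+\eta)\ell\}\to1$, uniformly over indices that satisfy (P) and $|\tau_j|\ge(1+\eta)(2\ell)^{1/2}$.*

*Proof.* It suffices to treat an arbitrary sequence of such indices, so we drop $j$ and write $\xi_i$ for the score of unit $i$. By (P), $\mathbb E\xi^2$ is bounded above and below. We can therefore choose $t\in\mathcal T$, with the sign of $\mathbb E\xi$, such that $nt^2\mathbb E\xi^2=2\ell\{1+o(1)\}$. Note that $t\to0$.

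Under (D1), $y_i=t\xi_i$. Chebyshev's inequality and the weak law for uniformly integrable arrays give

$$\sum_iy_i\ge2(1+\eta)\ell-o_P(\ell),\qquad\sum_iy_i^2\le2\ell+o_P(\ell). \tag{7.2}$$

The last sum in (7.1) has mean $nt^2\mathbb E\{D^2\min(1,|tD|)\}=o(\ell)$.

Under (D2), let $N_i=|I_i|$. Then $y_i/t$ is an average of $N_i^2$ terms, obtained by substituting $(A_l,B_{l'})$ for $(A',B')$ with $l,l'\in I_i$. Terms with $l=i$ or $l'=i$ vanish.

Condition on unit $i$ and on all the $C_l$. In each remaining term, $(A_l,B_{l'})$ has law $Q_{C_i}$. Hence the last sum in (7.1) still has mean $o(\ell)$. Two terms are conditionally independent unless they have the same $l$ or the same $l'$. The conditional variance of $y_i/t$ is thus at most $2\mathbb E'D^2/N_i$, and its conditional mean is $(1-1/N_i)^2\xi_i$.

Given unit $i$, $N_i-1$ is binomial with $n-i$ trials and success probability at least $r_0$. The conditional mean of $1/N_i$ is therefore at most $1/\{r_0(n-i+1)\}$, and

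$$\mathbb E(y_i-t\xi_i)^2\le\frac{6t^2\,\mathbb ED^2}{r_0(n-i+1)}.$$

It follows that $\sum_i|y_i-t\xi_i|=O_P(\sqrt\ell)$ and $\sum_i(y_i-t\xi_i)^2=o_P(\ell)$. So (7.2) holds again.

In both cases, Lemma 2 gives $\log M\ge(1+2\eta)\ell-o_P(\ell)$ for this $t$. Averaging over $\mathcal T$ costs at most $\log|\mathcal T|=O(\log\log n)=o(\ell)$. ∎

For the next two lemmas, let $J_*$ be the minimizer in (5.2), and let $P_*$ and $W_*$ be the first and second terms at $J_*$. Differentiation gives

$$W_*=4\nu P_*,\qquad\rho_*^2=(4\nu+1)P_*,\qquad J_*\asymp(n^2/\ell)^{1/(4\nu+1)}. \tag{7.3}$$

Under the conditions of Theorem 6, $n^c\le J_*=o(n)$ for some $c>0$. Also, $c_\nu=\int_0^1(1-x^{2\nu})^2dx$.

**Lemma 4.** *Under the conditions of Theorem 6, the statistic of Section 5 satisfies $P\{\log M_j\ge(1+\eta)\ell\}\to1$ uniformly over signals $j$.*

*Proof.* Drop $j$. Let $\boldsymbol\xi_i=(\zeta_i\phi_l(Z_i))_{l\ge1}$, $\theta=\mathbb E\boldsymbol\xi_i$, $S_i=\sum_{i'\le i}\boldsymbol\xi_{i'}$ and $K=\mathrm{diag}(\kappa_l)$. Then $y_i=S_{i-1}^\top K\boldsymbol\xi_i$ and $\mathbb E\boldsymbol\xi_i\boldsymbol\xi_i^\top\preceq\{v+o(1)\}I$.

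*Choice of weights.* Take grid values $J=J_*\{1+o(1)\}$ and $\nu'\in[\nu,\nu+1/\log n]$. Since $\kappa_l\ge t\{1-(l/J)^{2\nu}\}$ for all $l$, we have for large $n$

$$L^2\ge\theta^\top K\theta/t\ge|\theta|^2-L^2J^{-2\nu}\ge(1+2\eta)W_*.$$

Choose $t\in\mathcal T$ such that $n^2\theta^\top K\theta/2=2(1+\eta)\ell\{1+o(1)\}$. Then $t\le4\ell/(n^2W_*)$ for large $n$. Using $\mathrm{tr}K^2\le t^2Jc_{\nu'}$, we obtain

$$\tfrac12n^2v^2\,\mathrm{tr}K^2\le2\ell\{1+o(1)\},\qquad Jt^2=O(\ell/n^2),\qquad nt\to0.$$

Moreover, $n^2|K\theta|^2\le tn^2\theta^\top K\theta=O(t\ell)$, so $n^3|K\theta|^2=o(\ell)$.

*The linear term.* The sum $\sum_iy_i=\sum_{i'<i}\boldsymbol\xi_{i'}^\top K\boldsymbol\xi_i$ has mean $2(1+\eta)\ell\{1+o(1)\}$. By the Hoeffding decomposition, its variance is $O(n^2\mathrm{tr}K^2+n^3|K\theta|^2)=O(\ell)$.

*The remainder.* Let $\mathsf k(z,z')=\sum_l\kappa_l\phi_l(z)\phi_l(z')$, so that $g_i(z)=\sum_{i'<i}\zeta_{i'}\mathsf k(z,Z_{i'})$. We have $\int\mathsf k(z,z')^2dz'\le2Jt^2$ and $|\mathsf k|\le2Jt$. By Jensen's inequality, $\mathbb E(\zeta^4\mid Z)=O(1)$. Hence

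$$\mathbb E\{g_i(z)-\mathbb Eg_i(z)\}^4=O\{(nJt^2)^2+nJ^3t^4\}=O(\ell^2/n^2).$$

The function $\mathbb Eg_i$ involves at most $J$ basis functions, so

$$\int(\mathbb Eg_i)^4\le2J\Big\{\int(\mathbb Eg_i)^2\Big\}^2\le2J(n^2|K\theta|^2)^2=O(\ell^3/n^2).$$

Since $d_i=(X_{ij}-X_j')\{g_i(Z_i)-g_i(Z')\}R_i$, it follows that $\mathbb E\,\mathbb E_i'd_i^4=O(\ell^3/n^2)$. The last sum in (7.1) therefore has mean $O(\ell^{9/4}n^{-1/2})=o(1)$.

*The quadratic term.* We have $\sum_i\mathbb Ey_i^4=O(\ell^3/n)=o(1)$. So $\sum_iy_i^2$ differs by $o_P(1)$ from its predictable compensator, which is at most $\{v+o(1)\}\sum_i|KS_{i-1}|^2$.

Let $\bar S_i=S_i-i\theta$. Then $\mathbb E\sum_i|K\bar S_{i-1}|^2\le\frac12n^2\{v+o(1)\}\mathrm{tr}K^2$, and

$$\mathrm{Var}|K\bar S_i|^2=O\{n(Jt^2)^2+n^2Jt^4\}=O\{\ell^2/(n^2J)\}.$$

The standard deviation of $\sum_i|K\bar S_{i-1}|^2$ is thus $O(\ell/\sqrt J)=o(\ell)$. Since $n^3|K\theta|^2=o(\ell)$, the triangle inequality gives $\sum_iy_i^2\le2\ell+o_P(\ell)$.

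Lemma 2 now yields $\log M\ge(1+2\eta)\ell-o_P(\ell)$. There are $O(\log^6n)$ triples in the average, which costs $o(\ell)$. ∎

The lower bounds use the following prior on model (3.1). Split the coordinates into $\mathcal J_1=\{1,\dots,\lfloor p/2\rfloor\}$ and its complement $\mathcal J_2$.

- Under (B1), set $\beta=0$. Under (B2), set $\beta_{\mathcal J_1}=0$ and draw $\beta_{\mathcal J_2}\sim N(0,b_1^2I/|\mathcal J_2|)$, where $b_1<b_0$ is a constant.
- Form $k$ disjoint blocks in $\mathcal J_1$ of size $N=\lfloor p/(2k)\rfloor$. Independently in each block, give one uniformly chosen index a nonzero function $\delta$.
- For binary $Z$, take $\delta(z)=(1-\eta)\rho_*z$. For continuous $Z$, take $\delta=\sum_l\theta_l\phi_l$ with independent $\theta_l\sim N(0,a_l^2)$, where

$$a_l^2=(1-\eta)\frac{W_*}{c_\nu J_*}\{1-(l/J_*)^{2\nu}\}_+.$$

Fix a block, reveal the interactions in the other blocks, and subtract them from the responses. Let $P_j$ be the law of the resulting data when the active index of the block is $j$, with $\beta$ and $\delta$ integrated out. Let $P_0$ be the law when the block has no active index, and put $\Lambda_j=dP_j/dP_0$.

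**Lemma 5.** *Assume (3.2), and for continuous $Z$ the conditions of Theorem 6. The prior gives probability $1-o(1)$ to $\mathcal U(k,(1-\eta)\rho_*)$, including the Sobolev constraint in the continuous case. If $b_1$ is close enough to $b_0$, there is $c>0$ such that $P_j(\Lambda_j>e^{(1-c)\ell})\to0$.*

*Proof.* Under (B2), $|\beta|\to b_1$ in probability. The first claim is then immediate for binary $Z$. For continuous $Z$, Riemann sums and (7.3) give

$$\sum_la_l^2\sim(1-\eta)\rho_*^2,\qquad\sum_ll^{2\nu}a_l^2\sim(1-\eta)L^2,\qquad n^2\sum_la_l^4\sim4(1-\eta)^2v^2\ell.$$

By Bernstein's inequality for weighted chi-square sums, each draw satisfies the norm and Sobolev constraints except with probability $e^{-c'J_*}$. A cosine polynomial of degree at most $J_*$ is bounded by twice its maximum modulus over $O(J_*)$ equally spaced points. Since $k\le n$, Gaussian tail bounds show that with probability $1-o(1)$ all $k$ draws satisfy $\sup_z\delta(z)^2=O(\rho_*^2\log n)$. Now (3.2) gives the first claim.

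Given the design, the vector with entries $X_i^\top\beta+\varepsilon_i$ is $N(0,\Gamma)$. Under (B1), $\Gamma=I$. Under (B2), $\Gamma=I+b_1^2\mathbf X_{\mathcal J_2}\mathbf X_{\mathcal J_2}^\top/|\mathcal J_2|$, and its smallest eigenvalue tends to $1+b_1^2$ in probability because $p/n\to\infty$. We can thus arrange that $\Gamma\succeq v'I$ with probability tending to one, for a constant $v'\in((1-\eta)v,v]$.

For binary $Z$, let $w=((1-\eta)\rho_*X_{ij}Z_i)_i$ and $q=w^\top\Gamma^{-1}w$. Under $P_j$ and given the design, $\log\Lambda_j\sim N(q/2,q)$. Since $q/2\le(1-\eta)^2(v/v')\ell\{1+o_P(1)\}$, the second claim follows.

For continuous $Z$, let $H_{il}=X_{ij}\phi_l(Z_i)$ and $\mathsf A=\mathrm{diag}(a_l)$, for $l\le J_*$. Let $\lambda_i$ be the eigenvalues of $\Gamma^{-1/2}H\mathsf A^2H^\top\Gamma^{-1/2}$. Under $P_j$ and given the design, $\log\Lambda_j$ has the law of $\frac12\sum_i\{\lambda_i\chi_i^2-\log(1+\lambda_i)\}$, where the $\chi_i$ are independent standard normal variables. Its mean is at most $\frac14\sum_i\lambda_i^2$ and its variance is $\frac12\sum_i\lambda_i^2$. When $\Gamma\succeq v'I$,

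$$v'\Big(\sum_i\lambda_i^2\Big)^{1/2}\le n\|\mathsf A^2\|_F+\|\mathsf A(H^\top H-nI)\mathsf A\|_F.$$

The last term has second moment at most $12n(\sum_la_l^2)^2\le12nJ_*\|\mathsf A^2\|_F^2$, which is $o(n^2\|\mathsf A^2\|_F^2)$. Hence $\frac14\sum_i\lambda_i^2\le(1-\eta)^2(v/v')^2\ell\{1+o_P(1)\}$. Chebyshev's inequality completes the proof. ∎

### 7.2. Proof of Theorem 1

Assume (D1), and condition on the first $i-1$ units and on $(C_i,U_i)$. The function $R(a,b)=F(a,b,C_i,U_i)-m_i(a,b,C_i)$ is then fixed and additive, and $(A_i,B_i)$ has density $r$ with respect to $Q_i$. The conditional mean of $G_i-1$ is

$$\iint r_*\,\psi\Big(\frac{\Delta h_i\,R(a,b)}{r_*}\Big)\,dQ_i(a,b)\,dQ_i(a',b').$$

This integral converges absolutely, because $\psi$ is bounded and $r_*\le r(a,b)$.

The measure $Q_i\otimes Q_i$ and the function $r_*$ are invariant under each of the exchanges $a\leftrightarrow a'$ and $b\leftrightarrow b'$. Each exchange reverses the sign of $\Delta h_i$. The integral therefore equals that of $\frac14r_*\sum_{l=1}^4\psi(t_l)$, where

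$$(t_1,t_2,t_3,t_4)=\frac{\Delta h_i}{r_*}\big(R(a,b),\,-R(a',b),\,-R(a,b'),\,R(a',b')\big).$$

These four numbers sum to zero by additivity. By Lemma 1, the conditional mean of $G_i$ is at most one. Since all factors are positive, $\mathbb EM\le1$.

Now assume (D2). Let $\mathcal F_i$ be generated by

- all the pairs $(C_l,U_l)$, $l\le n$;
- the pairs $(A_l,B_l)$, $l\le i$;
- within each stratum, the two unordered samples $\{A_l:l>i\}$ and $\{B_l:l>i\}$.

This is a filtration, and $G_i$ is $\mathcal F_i$-measurable. Given all the $(C_l,U_l)$, the variables $A_1,\dots,A_n,B_1,\dots,B_n$ are independent. Within a stratum the $A_l$ have a common law, as do the $B_l$. Hence $(A_i,B_i)$ has law $Q_i$ given $\mathcal F_{i-1}$, and the preceding calculation applies with $r=1$.

Averages of variables with mean at most one have mean at most one. Markov's inequality gives the claim for $\Psi_\alpha$. ∎

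### 7.3. Proofs of Theorems 2, 4 and 6(a)

Take $\ell=\log p$ in Lemma 3. With probability tending to one, $M_j/p\ge p^\eta\ge1/\alpha$. This proves Theorem 2.

Every rejected index satisfies $M_j\ge p/(\alpha|\mathcal R|)$. Hence $\mathrm{FDP}\le(\alpha/p)\sum_{j\in\mathcal H_0}M_j$, and Theorem 1 gives Theorem 4(a).

For Theorem 4(b), note that $e^{(1+\eta)\ell}\ge2p/(\alpha k)$ for large $n$. By Lemma 3 and Markov's inequality, a fraction $1-o_P(1)$ of the indices in $\mathcal S$ have $M_j\ge2p/(\alpha k)$. When at least $k/2$ indices do so, $\hat k\ge k/2$ and all of them are rejected.

The same arguments, with Lemma 4 in place of Lemma 3, prove Theorem 6(a). ∎

### 7.4. Proofs of Theorems 3, 5 and 6(b)

*Upper bounds.* Let $\delta(z)=(\delta_j(z))_j$. Given the pilot sample,

$$Y-m^{(j)}=X^\top\{u+\delta(Z)\}+\varepsilon,$$

where $u$ is $\beta$ minus the fitted coefficient vector.

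Under (B1), the variable $X^\top\delta(Z)+\varepsilon$ is sub-Gaussian and uncorrelated with $X$. Bernstein's inequality bounds its pilot covariances with all covariates by $O\{(\log p/n_0)^{1/2}\}$, with probability tending to one. Since $s\log p=o(n_0)$, the Gaussian pilot design satisfies the restricted eigenvalue condition with probability tending to one. The Lasso bound of Bickel, Ritov and Tsybakov (2009) gives $|u|^2=O_P(s\log p/n_0)=o_P(1)$.

Under (B2), Chebyshev's inequality gives $u_j=o_P(1)$, and so $|u|^2\le b_0^2+o_P(1)$.

In both cases, on a pilot event of probability tending to one,

$$1\le\mathbb E\{X_j^2(Y-m^{(j)})^2\mid Z\}=1+|u+\delta(Z)|^2+2\{u_j+\delta_j(Z)\}^2\le v+o(1),$$

and the required fourth moments are bounded. Also $\mathbb E\{X_j(Y-m^{(j)})\mid Z\}=u_j+\delta_j(Z)$ and $n_0=o(n)$. Thus Lemma 3 or Lemma 4 applies to each nonzero $\delta_j$, with $\eta/2$ in place of $\eta$. The arguments of Section 7.3 give the power statements.

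*Lower bound for the global test.* Let $k=1$ and $T=e^{(1-c)\ell}$, with $c$ from Lemma 5. Then $T/N\to0$.

Let $\mathcal G$ consist of the responses, the environments and the columns in $\mathcal J_2$. Under $P_0$ and given $\mathcal G$, the ratios $\Lambda_j$ in the block are independent and identically distributed. Let $\bar\Lambda$ be their conditional mean. Truncating at $T$ gives

$$\mathbb E_0\Big|\frac1N\sum_j\Lambda_j-\bar\Lambda\Big|\le2P_j(\Lambda_j>T)+(T/N)^{1/2}\to0.$$

Under the law $\bar\Lambda\,dP_0$, the variable $\mathcal G$ has its $P_j$ distribution, and the columns in $\mathcal J_1$ are independent of it. This law is a mixture of the null models $Y=X^\top\beta+\sigma(Z)\varepsilon$ with $\sigma^2=1+\delta^2$. With prior probability $1-o(1)$, such a model belongs to the null class of Theorem 3(b). The prior average of the power is therefore at most $\alpha+o(1)$. The first claim of Lemma 5 finishes the argument.

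*Lower bound for multiple testing.* Fix a constant $K_0>1$, and let $\mathcal R$ be the rejection set of any procedure as in Theorem 5(b). Under the prior, $\mathbb E(\mathrm{FDP})\le\alpha+o(1)$. Hence

$$P(|\mathcal R|>K_0k)\le\alpha/(1-1/K_0)+o(1).$$

Call a block crowded if it contains more than $K_0^2$ rejections. When $|\mathcal R|\le K_0k$, at most $k/K_0$ blocks are crowded. For each block, the probability that it is not crowded and its active index is rejected equals

$$\frac1N\sum_jP_j(j\in\mathcal R,\text{ not crowded})\le P_j(\Lambda_j>T)+\frac{TK_0^2}N=o(1).$$

The prior average of the power is thus at most $\alpha/(1-1/K_0)+1/K_0+o(1)$. Let $K_0\to\infty$ and use Lemma 5 again.

Both lower bounds hold for binary and for continuous $Z$. ∎

### 7.5. Proof of Theorem 7

(a) Assume $\gamma<\alpha$, since otherwise the test never rejects. Under (2.1), the $V_i$ are independent and identically distributed, and $\mathbb EV\le0$ by Section 7.2. Both $|V|$ and $|V-\mathbb EV|$ are at most $1/t$. Let $s_1^2=\mathrm{Var}V$ and $s_2^2=\mathbb EV^2$.

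If $s_1\le\gamma^2$, Chebyshev's inequality bounds the size by $s_1^2/\gamma^2\le\alpha$.

Suppose that $s_1>\gamma^2$. The Berry–Esseen theorem, with constant $1/2$, gives

$$P\Big(n^{-1/2}\sum_iV_i>z_{\alpha-\gamma}s_1\Big)\le\alpha-\gamma+\frac1{2s_1T_n}\le\alpha-\gamma+\frac{\gamma^2}2.$$

The event $\hat\sigma+\gamma<s_1$ implies $s_2^2-\hat\sigma^2\ge\gamma s_2$. Since $\mathrm{Var}(\hat\sigma^2)\le s_2^2/T_n^2$, it has probability at most $\gamma^6$. The size is at most $\alpha-\gamma+\gamma^2/2+\gamma^6\le\alpha$.

For power, put $\omega_n=\mathbb E\{D^2I(|D|>n^{1/4})\}\to0$ and $T_n=\min(\log n,\omega_n^{-1/2})$. This equals $\log n$ for large $n$ if $\mathbb E|D|^{2+c}$ is bounded. We have

$$|V-\xi|\le r_0^{-1}\mathbb E'\{|D|I(|D|>r_0/(6t))\}.$$

Therefore $\sqrt n\,\mathbb E|V-\xi|=O(T_n\omega_n)\to0$ and $\mathbb E(V-\xi)^2\to0$. The Lindeberg theorem and the weak law, applied to the scores $\xi_i$, give the stated limit.

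(b) When $\sigma<\infty$, part (a) with $h=AB$ and $m=\mathbb E\varepsilon$ attains the limit. When $\sigma=\infty$, a test that ignores the data attains it. It remains to prove the upper bound.

Let $q$ be the noise density. For $\lambda>0$ and a bounded measurable function $H$ supported in a compact interval $\mathcal I$, let

$$\mathsf d(y)=H(y+2\lambda)-2H(y)+H(y-2\lambda).$$

We claim that the law with conditional density $q(y)+\vartheta ab\,\mathsf d(y)$ satisfies (2.1) for small $|\vartheta|$.

Give $(y_0,e_1,e_2)\in\mathbb R\times\{-1,1\}^2$ the sub-probability density $cI(y_0\in\mathcal I)+\vartheta e_1e_2H(y_0)$, and attach to it the additive response $y_0+\lambda e_1a+\lambda e_2b$. At the input $(a,b)$, this response has sub-density $q_0(y)+\vartheta ab\,\mathsf d(y)$. Here $q_0\le4c$ has compact support and does not depend on $(a,b)$. For small $c$ we have $q_0\le q$. Assign the remaining mass to constant responses, with sub-density $q-q_0$. This proves the claim.

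Mixtures of null laws are null. The claim therefore extends to every $\mathsf d$ in the linear span $\mathcal D$ of such functions.

Suppose that $g\in L^2(q)$ is orthogonal to $\mathsf d/q$ for every $\mathsf d\in\mathcal D$. Then $g$ is locally integrable and its second differences vanish almost everywhere for each $\lambda$. By mollification, $g$ is affine. Conversely, affine functions in $L^2(q)$ have this orthogonality. The orthogonal complement is thus spanned by $1$ and $y$ if $\sigma<\infty$, and by $1$ alone otherwise.

The location score $\dot s=-q'/q$ has mean zero, and $\mathbb E\{\dot s(\varepsilon)\varepsilon\}=1$ when $\sigma<\infty$. Projecting onto the complement gives

$$\inf_{\mathsf d\in\mathcal D}\|\dot s-\mathsf d/q\|_{L^2(q)}=1/\sigma.$$

The families $q(y-\vartheta ab)$ and $q(y)+\vartheta ab\,\mathsf d(y)$ are differentiable in quadratic mean at $\vartheta=0$, with scores $ab\,\dot s$ and $ab\,\mathsf d/q$. Take $\vartheta=\theta/\sqrt n$ and put $d=\theta\|\dot s-\mathsf d/q\|_{L^2(q)}$. By local asymptotic normality and Le Cam's third lemma (van der Vaart (1998), Theorem 7.2 and Example 6.7), the log-likelihood ratio of the first sample law to the second converges to $N(d^2/2,d^2)$ under the first and to $N(-d^2/2,d^2)$ under the second.

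The second law is null. By the Neyman–Pearson lemma, every level $\alpha$ test has power at most $\Phi(d-z_\alpha)+o(1)$. Taking the infimum over $\mathsf d$ finishes the proof. ∎

### 7.6. Proof of Theorem 8

(a) Take $f_k\in\mathcal V$ converging to $\mu$ in probability. The models $Y=f_k(W)+\varepsilon$ are null. Translation is continuous in $L^1$, so their laws converge in total variation to that of $Y=\mu(W)+\varepsilon$. The same holds for $n$ independent copies.

(b) For a law $P$ of $(W,Y)$, let $\chi_P(w,t)=\mathbb E_P(e^{\mathrm itY}\mid W=w)$. View $\chi_P$ as an element of the real Hilbert space of complex-valued functions that are square integrable under $\Pi\otimes N(0,1)$. The functions $\chi_P$ arising from null laws form a convex set. We show that, for the given alternative $P$, the function $\chi_P$ lies outside its closure.

Suppose not. Then there are null models $F_k$ whose functions $\chi_k$ converge to $\chi_P$ almost everywhere. Take independent copies $U_1,\dots,U_N$ of the latent variable of model $k$, and put $\bar F=N^{-1}\sum_lF_k(\cdot,U_l)$. By convexity, $\bar F\in\mathcal V$. With $\varphi$ the standard normal density,

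$$\mathbb E\exp[-\{\bar F(W)-\mu(W)\}^2/2]=\iint\chi_k(w,t/N)^Ne^{-\mathrm it\mu(w)}\varphi(t)\,dt\,d\Pi(w).$$

Let $k\to\infty$ and then $N\to\infty$. The conditional mean under $P$ exists, so $\chi_P(w,t/N)^N\to e^{\mathrm it\mu(w)}$. By dominated convergence, the right side tends to one.

By Fubini's theorem, there are realizations $f\in\mathcal V$ of $\bar F$ for which $\int e^{-(f-\mu)^2/2}d\Pi$ is arbitrarily close to one. This means that $\mu\in\overline{\mathcal V}$, a contradiction.

Some element $g$ of the Hilbert space therefore separates $\chi_P$ from the null set by a positive margin. Since $|\chi|\le1$ for every law, we may take $g$ bounded. The function

$$(w,y)\mapsto\mathrm{Re}\int\overline{g(w,t)}\,e^{\mathrm ity}\varphi(t)\,dt$$

is bounded, and its mean under $P$ exceeds the supremum of its null means. Hoeffding's inequality for its sample average gives the required tests. ∎
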